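# A Sharp Bit Threshold for Quantized Training of Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Boosting Decision Trees (GBDT) can be trained on gradients of two or three bits with almost no loss of test accuracy. Existing theory bounds the error of a single split gain, but does not say how many bits the final model needs. We answer this question exactly for sparse regression with $J$ independent binary features, of which $s=J^b$ are relevant. Suppose the noise is Gaussian and the number of splits is about that of full-precision boosting. Then quantization is asymptotically lossless if and only if it may use at least $\frac12\log_2(1/b)$ bits per sample. The lower bound allows adaptive vector quantizers and deep trees, under a flatness condition, and we find the exact optimal risk below the threshold. We also find the exact risk of boosted stumps with stochastic rounding and leaf refitting, at every polynomial scale of the learning rate. This algorithm has a lossless phase of its own, in which it tracks the full-precision training path. Round-to-nearest has no such phase.

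## 1 Introduction

GBDT [2, 3] spends most of its training time accumulating gradients in order to compare splits. Shi et al. [1] showed that these gradients can be stochastically rounded to very small integers, and asked how many bits are really needed. In their experiments, two to four bits were usually enough, while round-to-nearest was much worse. Their theorem shows that the gain of a fixed split changes little in a large node under a weak-learnability assumption.

That theorem does not reach the regime that determines test error. Near the best iteration, split gains are at the level of the label noise. Rounding errors are of the same order, and more data does not change the ratio. If rounding has $\tau^2$ times the variance of the label noise, one might expect the excess risk to grow by a factor $1+\tau^2$. Every fixed grid would then have a cost.

We show that there is a phase transition instead. Below a critical value of $\tau$, rounding does not change even the leading constant of the excess risk. Above it the constant grows, and we compute it exactly. Smaller learning rates raise the critical value, but only to a finite limit.

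We then allow the quantizer to be designed freely. With $R$ bits per sample, $N$ samples, unit noise variance and $s^{1+o(1)}$ split searches, the optimal worst-case excess risk is asymptotically

$$
\frac{2s\ln J}{N}\left[\,1-b+\frac{(2^{-R}-\sqrt b)_+^2}{1-4^{-R}}\right].
$$

Full precision gives $1-b$ in the bracket. The number of bits needed is therefore

$$
R^*=\frac12\log_2\frac{\ln J}{\ln s}.
$$

These exact statements are proved in a stylized model, with independent features and many more samples than features. Section 6 describes what remains open.

## 2 Related Work

BitBoost [4] quantizes gradients deterministically, and RatBoost [5] quantizes sample weights. The work closest to ours is [1], whose algorithm we analyze. Wang and Mahoney [6] study how many bits SGD needs to keep its risk within a given fraction of the exact-arithmetic risk. In our setting, rounding acts only through a discrete choice of split.

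In orthogonal designs, boosting with small steps behaves like soft thresholding [7, 8]. Recent high-dimensional analyses of boosting include [9] and [10]. The latter shows that the learning rate scales the variance added by a randomized linear learner, and treats exact greedy selection for a fixed number of rounds. Chen et al. [11] study feature subsampling in greedy search. We follow noisy greedy selection over polynomially many rounds. Our benchmark $2s\ln(J/s)/N$ is the minimax risk of sparse estimation [12], and the calibration $s=J^b$ is familiar from [13].

Estimation from data compressed once is studied by Zhu and Lafferty [14] and by Kipnis and Reeves [15]. The latter show that random spherical codes [16] act like added Gaussian noise. Their risk bounds therefore have an inflated noise variance at every finite rate. We use the same codes, drawn afresh in each round. Our converse pushes points outward through the facets of a polyhedron, in the spirit of Nazarov's bound on Gaussian perimeter [17].

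## 3 Preliminaries of Quantized Training

We use squared loss, so hessians are constant. A feature $j$ with values $\pm1$ splits a node $I$ into $I_+$ and $I_-$. Its gain for a vector $q\in\mathbb R^N$ is

$$
\frac{(\sum_{i\in I_+}q_i)^2}{|I_+|}+\frac{(\sum_{i\in I_-}q_i)^2}{|I_-|}-\frac{(\sum_{i\in I}q_i)^2}{|I|},
$$

or zero if one child is empty.

The algorithm of [1], run with stumps, starts from the mean label $f_0$. Iteration $t$ has three steps.

1. Compute $g_i=f_t(x_i)-y_i$ and $\delta_t=\max_i|g_i|/(2^{B-1}-1)$.
2. Round each $g_i/\delta_t$ to an adjacent integer $q_i$, independently and without bias. Select a feature of largest gain for $q$.
3. Refit each leaf to the mean of $-g_i$ in that leaf, and add $\nu$ times this stump to $f_t$.

We call this *SR boosting*. *RN boosting* rounds to the nearest integer instead, and *exact boosting* takes $q=g$.

## 4 Measuring the Cost of Quantization

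### 4.1 Sparse Regression Framework

**Assumption 4.1.** The $N$ samples are independent, $x$ is uniform on $\{\pm1\}^J$, and $y=\langle\beta,x\rangle+\xi$. The noise $\xi$ is independent of $x$ and has a fixed law, Gaussian or bounded, with mean 0 and variance 1. The vector $\beta\in[-1,1]^J$ has at most $s=\lfloor J^b\rfloor$ nonzero entries, where $0<b<1$. We let $J\to\infty$ with $J^8\le N\le J^{O(1)}$. The learning rate satisfies $\nu\in(0,1]$ and $\nu=J^{-a+o(1)}$ for some $a\ge0$.

A constant learning rate has $a=0$. Put $\omega=\sqrt{2\ln J/N}$ and normalize the excess risk as

$$
\mathcal R(f)=\frac{\mathbb E_x\big(f(x)-\langle\beta,x\rangle\big)^2}{s\omega^2}.
$$

As in the experiments of [1], a run is judged by its best iteration.

**Definition 4.2** (Risk Constant). The risk constant of an algorithm is the infimum of all $c$ such that $\mathbb P(\inf_t\mathcal R(f_t)\le c)\to1$ for every admissible sequence of vectors $\beta$.

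Rounding $r$ stochastically on a grid of width $d$ has variance $V_d(r)=d^2\{r/d\}(1-\{r/d\})$, where $\{\cdot\}$ is the fractional part. For SR and RN boosting we assume that the grid has a limit.

**Assumption 4.3.** The width $\delta_*=\max_i|\xi_i|/(2^{B-1}-1)$ converges in probability to some $\delta\in(0,\infty)$, and $\tau^2:=\mathbb E V_\delta(\xi)>0$.

For bounded noise, $\delta_*$ converges for every fixed $B$. For Gaussian noise, the assumption places $B$ in the window $\frac12\log_2\ln N+O(1)$, across which $\tau$ runs from $0$ to $\infty$.

### 4.2 Trainers with a Bit Budget

**Definition 4.4** (Rate-$R$ Trainer). A rate-$R$ trainer has a codebook of at most $2^{(R+o(1))N}$ vectors in $\mathbb R^N$, chosen independently of the data. It sees all labels exactly, and accesses features through *split searches*.

- In each search it names a codeword $q$ and a node $I$, defined by fixing the values of some previously returned features.
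- The search returns a feature of largest gain for $q$ on $I$, with ties broken by a random priority order. The trainer may then read that feature's entire column.
- The models it outputs are arbitrary functions of the returned features.

Each search must be *flat*: the vector $\tilde q=(q-\mathrm{mean}_I\,q)\mathbf 1_I$ is nonzero and satisfies $\|\tilde q\|_\infty\le N^{-2/5}\|\tilde q\|_2$.

The codeword may depend on everything the trainer has seen. The definition thus allows vector quantization, error feedback, deep trees and any refitting of leaves. Flatness says that no entry exceeds the root mean square by more than a factor $N^{1/10}$.

## 5 Theoretical Analysis

Assumption 4.1 is in force throughout. We state and discuss the results here and prove them in Appendix B. Write

$$
\Lambda=\sqrt{1+\tau^2},\qquad \kappa=\frac{\tau^2}{2+\tau^2},\qquad \lambda_0=\sqrt{1-b}.
$$

**Theorem 5.1** (Stochastic Rounding). Exact boosting has risk constant $1-b$. Under Assumption 4.3, SR boosting has risk constant $\lambda_*^2$, where $\lambda_*=\max(\lambda_0,\lambda_1,\lambda_2)$ and

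$$
\lambda_1=\big(\Lambda-\tau\sqrt{a+b}\big)\,\mathbf 1\Big\{\tau^2>\frac b{1-b}\Big\},\qquad
\lambda_2=\Big(\Lambda-\tau\sqrt{\frac{b+\kappa}2}\Big)\,\mathbf 1\{\kappa>\sqrt b\}.
$$

At a constant learning rate, $\lambda_*^2=1-b+(\tau-\Lambda\sqrt b)_+^2$. Rounding is then lossless exactly when $\tau^2\le b/(1-b)$. For $a\ge1$, it is lossless exactly when $\tau^2\le2\sqrt b/(1-\sqrt b)$, and no value of $a$ does better.

For example, uniform noise has $\tau^2=\frac12(2^{B-1}-1)^{-2}$, which gives these lossless ranges.

| Bits $B$ | $\tau^2$ | Constant learning rate | Small learning rate ($a\ge1$) |
|---|---|---|---|
| 2 | $1/2$ | $b\ge1/3$ | $b\ge1/25$ |
| 3 | $1/18$ | $b\ge1/19$ | $b\ge1/1369$ |
| 4 | $1/98$ | $b\ge1/99$ | $b\ge1/38809$ |

Even outside these ranges, small steps make the cost much less than a factor $1+\tau^2$. For $a\ge1$ and $b\to0$, the ratio $\lambda_*^2/(1-b)$ tends to

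$$
\Big(\sqrt{1+\tau^2}-\frac{\tau^2}{\sqrt{4+2\tau^2}}\Big)^2=1+\frac{\tau^6}{32}+O(\tau^8).
$$

When rounding is as noisy as the labels, this is an increase of about $1.2\%$.

The intuition for the first threshold is as follows. In units of $\omega$, about $J^{1-u^2}$ irrelevant features have sample correlation $u$ with the labels. Exact boosting lowers all large correlations to about $\lambda_0$. After rounding, the best of $J^c$ features at level $u$ appears to have correlation $u+\tau\sqrt c$. The function $u+\tau\sqrt{1-u^2}$ increases up to $u=1/\Lambda$. So if $\lambda_0\le1/\Lambda$, the top group still supplies the winner. Fresh rounding then gives each member of that group its turn.

**Theorem 5.2** (Optimal Bit Rate). Let the noise be Gaussian. For $R>0$ and $b\le h<1$, put

$$
c(R,h)=1-h+\frac{(2^{-R}-\sqrt h)_+^2}{1-4^{-R}}.
$$

1. Every rate-$R$ trainer that makes at most $J^{h+o(1)}$ searches has risk constant at least $c(R,h)$.
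2. Some rate-$R$ trainer with $O(s\ln N)$ searches has risk constant $c(R,b)$.

Exact boosting reaches $1-b$ with $O(s\ln N)$ stumps. At this budget, losslessness is therefore possible if and only if $R\ge\frac12\log_2(1/b)$. Since $c$ is continuous in $h$, any lower rate requires polynomially more searches.

The next result shows that the lossless phase concerns individual runs as well as the worst case.

**Theorem 5.3** (Training Paths). Let Assumption 4.3 hold with $\tau^2\le b/(1-b)$. Suppose that $\nu\to0$ and $\|\beta\|_\infty=O(\omega)$. Run SR boosting and exact boosting on the same sample. For every fixed $K$,

$$
\max_{t\le Ks/\nu}\mathbb E_x\big(f_t^{\rm SR}(x)-f_t^{\rm exact}(x)\big)^2=o_P(s\omega^2).
$$

Finally, round-to-nearest has a cost on every fixed grid.

**Theorem 5.4** (Round-to-Nearest). Let the noise be Gaussian and let Assumption 4.3 hold. Let $\varrho\in(0,1)$ be the correlation between $\xi$ and the nearest point of $\delta\mathbb Z$. For every $a\ge0$, RN boosting has risk constant at least $(1-b)/\varrho^2>1-b$.

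## 6 Discussion and Future Work

In sparse regression, gradient precision has a sharp threshold, and it depends on the ratio $\ln s/\ln J$. This gives a mechanism for two observations of [1]: a few bits can be enough, and stochastic rounding beats round-to-nearest.

The results have limits. Our upper bounds use stumps, squared loss and independent features. We have not determined the risk of SR boosting with deeper trees or correlated features. The condition $N\ge J^8$ comes from Gaussian approximation and is probably far from necessary. The converse assumes that a search reveals only its winner, so it does not cover trainers that accumulate losing histograms across rounds. All constants are asymptotic, and the table is not a prediction for particular benchmarks.

## References

[1] Y. Shi, G. Ke, Z. Chen, S. Zheng, T.-Y. Liu. Quantized training of gradient boosting decision trees. NeurIPS, 2022.

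[2] J. Friedman. Greedy function approximation: a gradient boosting machine. Ann. Statist., 2001.

[3] G. Ke et al. LightGBM: a highly efficient gradient boosting decision tree. NeurIPS, 2017.

[4] L. Devos, W. Meert, J. Davis. Fast gradient boosting decision trees with bit-level data structures. ECML PKDD, 2019.

[5] R. Nock, R. Williamson. Lossless or quantized boosting with integer arithmetic. ICML, 2019.

[6] Z. Wang, M. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.

[7] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. Ann. Statist., 2004.

[8] P. Bühlmann, B. Yu. Sparse boosting. JMLR, 2006.

[9] Y. Su, J. Li, Y. Liu. When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.

[10] M. Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

[11] X. Chen, J. Klusowski, Y. S. Tan, C. Yu. Understanding randomization in greedy model search. arXiv:2506.15643.

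[12] D. Donoho, I. Johnstone, J. Hoch, A. Stern. Maximum entropy and the nearly black object. JRSS B, 1992.

[13] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.

[14] Y. Zhu, J. Lafferty. Quantized estimation of Gaussian sequence models in Euclidean balls. NeurIPS, 2014.

[15] A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.

[16] D. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. IEEE Trans. Inf. Theory, 1968.

[17] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.

[18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[19] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. Theory Probab. Appl., 2005.

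[20] S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab., 2006.

[21] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré, 1987.

## A Summary of Appendix

Sections B.1 and B.2 reduce boosting to repeated selection of a noisy maximum. Sections B.3 to B.6 prove the four theorems. Constants $C$ may depend on all fixed parameters. Constants in $O(\varepsilon)$ and $O(\eta)$ do not depend on $\varepsilon$ or $\eta$.

## B Theoretical Analysis

### B.1 Reduction to a Sequence Model

Put $L=\sqrt{2\ln J}$. Let $X_j$ be the column of feature $j$, with mean $\bar x_j$. Define

$$
\sigma_j=\|X_j-\bar x_j\mathbf 1\|,\qquad \phi_j=(X_j-\bar x_j\mathbf 1)/\sigma_j,\qquad \Phi=(\phi_1,\dots,\phi_J),\qquad G=\Phi^\top\Phi.
$$

The root gain of $j$ for $q$ is $\langle q,\phi_j\rangle^2$. The residual $r=-g$ always has mean zero, and selecting $j$ replaces it by $r-\nu\langle r,\phi_j\rangle\phi_j$.

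Set $\theta_j=\sigma_j\beta_j/L$, $u=\Phi^\top\xi/L$ and $z=\Phi^\top r/L$. Let $w$ start at zero, with $w_j$ increased by $\nu z_j$ whenever $j$ is selected. Then

$$
r=\xi-\bar\xi\mathbf 1+L\Phi(\theta-w),\qquad z=u+G(\theta-w).\tag{1}
$$

Fix a set $S$ of $s$ indices containing the support of $\beta$. Its members are *signals* and the other indices are *nulls*. With probability tending to one, the sample has the following properties.

**(P1)** The quantities $\|G-I\|_{\rm op}$, $\|\bar x\|$ and the row norms of $\Phi$ are $O(\sqrt{J/N})$. Also $|\bar\xi|\le\omega$, $\|\xi\|^2=(1+o(1))N$ and $\|\xi\|_\infty=O(L)$.

**(P2)** Under Assumption 4.3, $\delta_*=\delta+o(1)$ and $\tau_N^2:=N^{-1}\sum_iV_{\delta_*}(\xi_i)=\tau^2+o(1)$. Moreover,
$$\|\Phi^\top\mathrm{diag}(V_{\delta_*}(\xi_i))\Phi-\tau_N^2I\|_{\rm op}=O(\sqrt{J/N}).$$

**(P3)** We have $\|u\|_\infty\le2$ and $\sum_{j\in S}u_j^2=o(s)$. For $v\ge0$, at most $J^{1-v^2+o(1)}$ nulls have $|u_k|\ge v$. For fixed $v\in(0,1)$ and $\varepsilon>0$, the *band* $\mathcal K_v=\{k\notin S:v\le|u_k|\le v+\varepsilon\}$ has $J^{1-v^2+o(1)}$ members.

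To see this, condition on $\xi$. The matrix estimates are the standard covariance bounds for independent subgaussian rows [18]. The convergence of $\tau_N$ uses the law of large numbers and the Lipschitz bounds

$$
|\partial_rV_d(r)|\le d,\qquad |\partial_dV_d(r)|\le|r|+2d.\tag{2}
$$

The $u_j$ are conditionally i.i.d. of order $1/L$. Cramér's moderate deviation theorem gives $\mathbb P(|u_j|\ge v)=J^{-v^2+o(1)}$, and (P3) follows.

We condition on such a sample, except in the converse in B.5. By (P1),

$$
\mathcal R(f_t)=(1+o(1))\|w-\theta\|^2/s+o(1).\tag{3}
$$

**Lemma B.1.** There is a constant $M$ with the following property. With probability $1-o(1)$, SR boosting reaches $\|\theta-w\|_\infty\le M$ within $O(s\nu^{-1}\ln N)$ iterations, without selecting a null. The same holds for exact boosting.

**Proof.** Suppose $m=\|\theta-w\|_\infty>M$. By (1) and (P1), $\|z-(\theta-w)\|_\infty\le2+o(m)$ and $\delta_t\le\delta_*+o(m)$.

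Let $\zeta$ be the error made in rounding $r$. Hoeffding's inequality gives

$$
\mathbb P\big(\|\Phi^\top\zeta\|_\infty>Lm/8\big)\le2J^{1-m^2/(16\delta_t^2)}.
$$

This is smaller than any prescribed power of $J$ if $M$ is large enough.

Outside this event, the selected $j$ has $|\theta_j-w_j|\ge m/2$, so it is a signal. Also $z_j/(\theta_j-w_j)\in[1/2,3/2]$, so $|\theta_j-w_j|$ is multiplied by at most $1-\nu/2$. This can happen only $O(\nu^{-1}\ln N)$ times per signal. A union bound finishes the proof. ∎

We restart the clock at this time and rename $\theta-w$ as $\theta$. From now on $\theta$ is bounded and supported on $S$, and $w$ starts at zero. Let $n_j$ count the selections of $j$.

**Lemma B.2.** Whichever features are selected, uniformly in $j$ and $t$,

$$
w_j=\big(1-(1-\nu)^{n_j}\big)(\theta_j+u_j+o(1)),\qquad z_j=(1-\nu)^{n_j}(\theta_j+u_j)+o(1).\tag{4}
$$

Also $\|\theta-w\|=O(\sqrt J)$ and $\|r-\xi\|_\infty=O(LJ/\sqrt N)$.

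**Proof.** The projection of $r$ on the column space of $\Phi$ has squared norm $L^2z^\top G^{-1}z$, which never increases. Hence $\|z\|$ and $\|\theta-w\|$ are $O(\sqrt J)$. Now (1) gives the bound on $r-\xi$, together with

$$
z_j=\theta_j+u_j-w_j+O(J/\sqrt N).
$$

Each selection of $j$ therefore multiplies $\theta_j+u_j-w_j$ by $1-\nu$ and adds $O(\nu J/\sqrt N)$. Summing the geometric series gives (4). ∎

We use two consequences repeatedly. First, $1-(1-\nu)^n$ lies between $\frac12\min(1,\nu n)$ and $\min(1,\nu n)$. Second, for fixed $v>0$, a feature is selected at most $C/\nu$ times while $|z_j|>v$.

### B.2 Selection Probabilities

Let $\pi_j$ be the probability, given the past, that SR boosting selects $j$. Let $Z_1,\dots,Z_J$ be independent $\mathcal N(0,\tau_N^2/L^2)$ variables, and let $p_j$ be the probability that $j$ maximizes $|z_j+Z_j|$. Note that $\mathbb P(Z_j>x)=J^{-x^2/\tau^2+o(1)}$ for bounded $x\ge0$.

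**Lemma B.3.** At all times, $|\pi_j-p_j|\le J^{-2}$.

**Proof.** The selected feature maximizes $|z_j+(\Phi^\top\zeta)_j/L|$. By Lemma B.2, $|\delta_t-\delta_*|=O(LJ/\sqrt N)$. So by (2) and (P2), the covariance $\Sigma$ of $\Phi^\top\zeta$ satisfies

$$
\|\Sigma-\tau_N^2I\|_F=O(L^2J^{3/2}/\sqrt N)=o(J^{-2}).
$$

By Pinsker's inequality, $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\tau_N^2I)$ differ by $o(J^{-2})$ in total variation.

Bentkus's theorem [19] concerns independent centered vectors $Y_i\in\mathbb R^J$ whose sum has covariance $\Sigma$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $CJ^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}Y_i\|^3$. Here $\|Y_i\|=O(\sqrt{J/N})$, so the bound is $O(J^{7/4}/\sqrt N)=o(J^{-2})$.

Finally, the event that $j$ is selected lies between a union of two disjoint open convex sets and its closure. ∎

**Lemma B.4.** Let $\|z\|_\infty$ be bounded.

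(a) If $|z_k|\le|z_j|$, then $p_k\le p_j$.

(b) Suppose at least $J^{c-o(1)}$ coordinates have $|z_i|\ge v$, where $c>0$, and fix $H<v+\tau\sqrt c$. Then $\mathbb P(\max_i|z_i+Z_i|<H)\le J^{-3}$, even if two coordinates are deleted.

(c) In the setting of (b), if $|z_k|\le x\le\lambda\le|z_j|$, then

$$
p_k\le J^{-\Delta(x)+o(1)}p_j+J^{-3},\qquad \Delta(x)=\frac{(H-x)^2-(H-\lambda)^2}{\tau^2}.
$$

**Proof.** The variable $|z_j+Z_j|$ is stochastically increasing in $|z_j|$. So $p_j$ increases with $|z_j|$ and decreases with every other $|z_k|$. Symmetry now gives (a).

In (b), the exceedances of $H$ are independent, and their expected number is at least a positive power of $J$.

For (c), monotonicity lets us assume $|z_k|=x$ and $|z_j|=\lambda$. Let $F_x$ be the distribution function of $|x+Z_1|$. Let $F$ be that of the maximum over the other $J-2$ coordinates. Then

$$
p_k\le J^{-3}+\int_H^\infty F_x'F_\lambda F,\qquad p_j\ge\int_H^\infty F_\lambda'F_xF.
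$$

We have $F_\lambda\le F_x$. At a point $y\ge H$, the ratio $F_x'/F_\lambda'$ is at most $2J^{-((y-x)^2-(y-\lambda)^2)/\tau_N^2}$. This bound is largest at $y=H$. ∎

### B.3 Proof of Theorem 5.1

We will use the identity

$$
\frac{(\Lambda-x)^2}{\tau^2}=1-x^2+\frac{(1-\Lambda x)^2}{\tau^2}.\tag{5}
$$

The concave function $1-x^2-2(\Lambda-x)^2/\tau^2$ has maximum $-\kappa$, attained at $v_2=2\Lambda/(2+\tau^2)$. Since $1-v_2^2=\kappa^2$, we have $v_2<\lambda_0$ exactly when $\kappa>\sqrt b$. Also $1/\Lambda<v_2$, and $1/\Lambda<\lambda_0$ exactly when $\tau^2>b/(1-b)$.

**Upper bound.** Fix $\lambda\in(\lambda_*,\Lambda)$, $\lambda'\in(\lambda_0,\lambda)$ and $\eta>0$. Call $j$ *large* while $|z_j|>\lambda$. Let $T$ be the first time at which fewer than $\eta s$ features are large.

For $t<T$, let $\bar p_t$ be the average of $p_j$ over the large features. Lemma B.4(a) gives $\bar p_t\ge1/J$. So a large feature is selected with probability at least $\eta s\bar p_t/2$. Only $s+o(s)$ features are ever large, and each is selected at most $C/\nu$ times while large. Hence, from any reachable state at any time $t_0$,

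$$
\mathbb E\sum_{t_0\le t<T}\bar p_t\le C/\nu.\tag{6}
$$

In particular, $T$ is almost surely finite. We now choose a level $H$ for Lemma B.4, with $\varepsilon>0$ small.

- *Case A: $\tau^2\le b/(1-b)$.* Put $T'=T$. The large features allow $H=\lambda+\tau\sqrt b-\varepsilon$.
- *Case B: $\tau^2>b/(1-b)$.* Let $T'$ be the earlier of $T$ and the first time at which half of $\mathcal K_{1/\Lambda}$ has $|w_k|>\varepsilon$. Before $T'$, the rest of this band allows $H=\Lambda-3\varepsilon$.

Let $k$ be a null with $|u_k|\le\lambda'$. Before $T'$, Lemmas B.3 and B.4(c) give

$$
\pi_k\le\chi_k\bar p_t,\qquad \chi_k=J^{-\Delta(|u_k|)+o(1)}+2/J.
$$

By (6), the expected number of further selections of $k$ before $T'$ is at most $C\chi_k/\nu$ from any state. Counting pairs of selections gives $\mathbb En_k^2\le C(\chi_k/\nu+\chi_k^2/\nu^2)$ at time $T'$. Hence

$$
\mathbb Ew_k^2\le C(\nu\chi_k+\chi_k^2).
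$$

Only $o(s)$ nulls have $|u_k|>\lambda'$, and each has bounded $w_k$. By (P3), we get $\mathbb E\sum_{k\notin S}w_k^2=o(s)$ provided that, on $[0,\lambda']$,

$$
E_1(x):=1-x^2-a-\Delta(x)<b,\qquad E_2(x):=1-x^2-2\Delta(x)<b.\tag{7}
$$

By compactness, it suffices to check (7) at $\varepsilon=0$. Both inequalities hold for $x\ge\lambda_0$, because $\Delta(x)>0$. So let $x<\lambda_0$.

In Case A we have $\sqrt b/\tau\ge\lambda_0$, and therefore

$$
\Delta(x)\ge2\lambda_0(\lambda-x)>\lambda_0^2-x^2.\tag{8}
$$

This gives both inequalities.

In Case B put $h=(\Lambda-\lambda)^2/\tau^2$. By (5), $E_1\le h-a$, which is less than $b$ because $\lambda>\lambda_1$. If $\kappa>\sqrt b$, then $E_2\le2h-\kappa<b$ because $\lambda>\lambda_2$. If $\kappa\le\sqrt b$, then $v_2\ge\lambda_0$, so $E_2(x)\le E_2(\lambda_0)<b$. This proves (7).

The event $T'<T$ can occur only in Case B, where it forces $\sum_{k\notin S}w_k^2\ge\varepsilon^2|\mathcal K_{1/\Lambda}|/2\gg s$. It therefore has probability $o(1)$. At time $T$, the signals contribute

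$$
\sum_{j\in S}(z_j-u_j+o(1))^2\le(\lambda^2+O(\eta)+o(1))s
$$

to $\|w-\theta\|^2$. By (3), the risk constant is at most $\lambda_*^2$.

We also record the running time. A signal, or a null with $|u_k|>\lambda'$, is selected with probability at most $2\bar p_t$ while it is not large. The other nulls satisfy $\sum_k\nu\chi_k=o(s)$. Hence (6) gives

$$
\mathbb ET'\le Cs/\nu^2.\tag{9}
$$

**Lower bound.** Fix $0<\lambda<\lambda_*$ with $\lambda\ne\lambda_0$, and take $\beta=\lambda\omega\mathbf 1_S$. No restart is needed, and $\theta_j=\lambda+o(1)$ on $S$. Put $v_0=\min(\lambda,1/\Lambda)$ and

$$
\Gamma_t=\sum_{k\notin S,\ |u_k|\ge v_0}\min(1,\nu n_k)^2.
$$

This quantity never decreases, and (4) gives $\sum_{k\notin S}w_k^2\ge v_0^2\Gamma_t/5$. Let $T$ now be the first time at which $\Gamma_t\ge5\lambda^2s/v_0^2$. From $T$ onward, $\mathcal R(f_t)\ge\lambda^2-o(1)$.

It suffices to show that the expected number of signal selections before $T$ is $o(s/\nu)$. Indeed, then $\sum_{j\in S}|w_j|=o_P(s)$ throughout that period, and again $\mathcal R(f_t)\ge\lambda^2-o_P(1)$.

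Fix a small $\varepsilon>0$. Call a signal *high* while $|z_j|>\lambda+\varepsilon$, and *ordinary* otherwise. By (P3), only $o(s)$ signals are ever high. So high signals are selected $o(s/\nu)$ times in total.

Call a null *fresh* while $\nu n_k<\varepsilon$. A fresh null has $|z_k-u_k|\le3\varepsilon$. Consider a band $\mathcal K_v$ with $v_0\le v<\lambda_0$, so that its size $m$ satisfies $m\gg s$. Before $T$, at least half of it is fresh.

Let $n_k'$ count the selections of $k$ made before $T$ while $k$ is fresh. Then $\nu n_k'\le2\min(1,\nu n_k)$, so $\sum_{k\in\mathcal K_v}(n_k')^2\le Cs/\nu^2$. By integrality and Cauchy–Schwarz,

$$
\sum_{k\in\mathcal K_v}n_k'\le C\min\big(s/\nu^2,\ \sqrt{sm}/\nu\big).\tag{10}
$$

*The case $\lambda<\lambda_0$.* Choose $v\in(\lambda+4\varepsilon,\lambda_0)$. Before $T$, each iteration selects a feature with $|z_j|>\lambda$ with probability at least $m/(4J)$. There are at most $CJ/\nu$ such selections, so $\mathbb ET\le CJ^2/(m\nu)$.

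For an ordinary signal $j$ and a fresh $k\in\mathcal K_v$, we have $\pi_j\le\pi_k+2J^{-2}$. Average over $k$ and sum over $j$ and over time. By (10), the expected number of selections of ordinary signals is at most

$$
\frac{2s}{m}\cdot\frac{C\sqrt{sm}}{\nu}+2sJ^{-2}\,\mathbb ET=o(s/\nu).
$$

*The case $\lambda_0<\lambda<\lambda_*$.* Here $1/\Lambda<\lambda_0$, and $h=(\Lambda-\lambda)^2/\tau^2$ lies in $(b,1)$. Apply Lemma B.4(b) to the fresh part of $\mathcal K_{1/\Lambda}$ with $H=\Lambda-4\varepsilon$. It shows that, before $T$, every ordinary signal has

$$
\pi_j\le J^{-h+O(\varepsilon)}.\tag{11}
$$

Call an iteration *quiet* if the $p_j$ of the high signals sum to at most $1/4$. Any other iteration selects a high signal with probability at least $1/5$. So the expected number of non-quiet iterations is $o(s/\nu)$.

By (5), (P3) and $h>b$, the probability that some null or ordinary signal has $|z_i+Z_i|>\Lambda+2\varepsilon$ is $o(1)$. In a quiet iteration, therefore, all coordinates are at most $\Lambda+2\varepsilon$ with probability at least $1/2$. By independence, for $1/\Lambda\le v<\lambda_0$, every fresh $k\in\mathcal K_v$ has

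$$
p_k\ge J^{-(\Lambda-v)^2/\tau^2-O(\varepsilon)}.
$$

Since $(\Lambda-v)^2/\tau^2<1$, the same bound holds for $\pi_k$. Let $Q$ be the expected number of quiet iterations before $T$, and compare with (10).

- If $\lambda<\lambda_1$, take $v=1/\Lambda$ and the first bound in (10). By (5), $\nu Q\le J^{a+b+O(\varepsilon)}$. In this case $a+b<h$.
- If $\lambda<\lambda_2$, take $v=v_2$ and the second bound. Then $\nu Q\le J^{(b+\kappa)/2+O(\varepsilon)}$. In this case $(b+\kappa)/2<h$.

Either way, (11) shows that quiet iterations select ordinary signals $o(s/\nu)$ times in expectation, once $\varepsilon$ is small. This proves the lower bound.

**Exact boosting.** Let $\lambda>\lambda_0$. Until $\|z\|_\infty\le\lambda$, only signals and $o(s)$ nulls are selected. This takes $O(s/\nu)$ iterations, and the risk is then at most $\lambda^2+o(1)$. For $\lambda<\lambda_0$, in the construction above, the fresh band prevents every ordinary signal from being selected before $T$. So the risk constant is $\lambda_0^2$. ∎

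### B.4 Proof of Theorem 5.3

No restart is needed. For either run, put $d_j=|\theta_j+u_j|$ and $\hat z_j=(1-\nu)^{n_j}d_j=|z_j|+o(1)$. Fix small $\varepsilon,\eta>0$. Let $\ell$ be the $\lceil\eta s\rceil$-th largest $\hat z_j$, which never increases with time.

For every fixed $\varepsilon'>0$, only $O(s)$ features have $\nu n_j\ge\varepsilon'$ by time $Ks/\nu$. So (P3) gives $\ell\ge\lambda_0-o(1)$.

Call a selection *bad* if the selected feature has $\hat z_j<\ell-\varepsilon$, and *good* otherwise. Exact boosting makes no bad selections. For SR boosting, one of the top $\lceil\eta s\rceil$ features has $p_j\le1/(\eta s)$. Apply Lemma B.4(c) with $\lambda=\ell-o(1)$ and $H$ just below $\ell+\tau\sqrt b$. The probability of a bad selection is at most

$$
\frac{J^{o(1)}}{\eta s}\Big(sJ^{-\Delta(\ell-\varepsilon)}+\max_{0\le x\le\ell-\varepsilon}J^{1-x^2-\Delta(x)}\Big)+\frac2J.
$$

Inequality (8) holds for all $\lambda\ge\lambda_0$, so by compactness this bound is $o(1)$ uniformly in $\ell$. There are thus $o_P(s/\nu)$ bad selections up to time $Ks/\nu$.

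Now fix $t$, and let $m_j$ count the good selections of $j$ so far. Considering the last of them gives

$$
m_j\ge1\quad\Longrightarrow\quad(1-\nu)^{m_j}d_j\ge\ell-2\varepsilon.\tag{12}
$$

Bad selections move only $o(s)$ features by more than $\varepsilon$. So all but $(\eta+o(1))s$ features satisfy

$$
\min(d_j,\ell)-3\varepsilon\le\hat z_j\le\min(d_j,\ell).
$$

Mark one of the two runs with primes, chosen so that $\ell\le\ell'$.

If $\ell'-\ell\le2\varepsilon$, then $|\hat z_j-\hat z_j'|\le5\varepsilon$ outside a set of $O(\eta)s$ features. Also $\|\hat z-\hat z'\|_1=O(\nu t)=O(s)$. Hence $\|\hat z-\hat z'\|^2=O(\varepsilon+\eta)s$.

If $\ell'-\ell>2\varepsilon$, then (12) gives $n_j\ge m_j'$ whenever $\hat z_j\le\ell$. There are at most $\eta s$ other features, and each has $m_j'=O(1/\nu)$. Thus $\sum_j(n_j'-n_j)_+=O(\eta)s/\nu$. Both runs made $t$ selections, so $\sum_j|n_j-n_j'|$ is twice this sum. Hence $\|\hat z-\hat z'\|^2=O(\eta)s$.

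By (4), $\|w-w'\|^2\le2\|\hat z-\hat z'\|^2+o(s)$. The squared distance between the two models is $(1+o(1))\omega^2\|w-w'\|^2$. Letting $\varepsilon,\eta\to0$ finishes the proof. ∎

### B.5 Proof of Theorem 5.2

**Part 1.** We show that a trainer which finds a constant fraction of weak signals must return more nulls than it has searches.

Fix $h'\in(h,1)$ and $\rho\in(\sqrt{1-4^{-R}},1)$. If $1-\rho^2<h'$, reset $\rho=\sqrt{1-h'}$. Put

$$
\gamma=\sqrt{1-\rho^2},\qquad \alpha=\frac{\sqrt{h'}}{\gamma}\le1,\qquad \lambda=\frac{1-\gamma\sqrt{h'}}{\rho}=\alpha\rho+\frac{1-\alpha}{\rho}.
$$

By the choice of $h'$ and $\rho$, we can make $\lambda^2$ arbitrarily close to $c(R,h)$.

Let $S$ be a uniformly random set of $s$ features, let $\beta=\lambda\omega\mathbf 1_S$, and let $j$ be uniform in $S$. We prove that $j$ is returned with probability $o(1)$. For some fixed support, only $o_P(s)$ signals are then returned. Each missing signal adds $\lambda^2\omega^2$ to the excess risk of every output, which proves Part 1.

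*Step 1: a comparison experiment.* Call the true experiment $\mathbb P_1$. In $\mathbb P_0$, after the labels are generated, replace column $j$ by an independent uniform column. Given the data and $S\setminus\{j\}$, the index $j$ is then uniform among $J-s+1$ indices. Therefore

$$
\mathbb P_0(j\text{ is returned})\le J^{h-1+o(1)}.\tag{13}
$$

Let $\mathcal G$ consist of $S$, $j$, the labels, the other columns, the codebook and all random choices of the trainer and the searches. It has the same law in both experiments. Put $y'=y-\sum_{k\ne j}\beta_kX_k$ and $e=y'/\|y'\|$. Given $\mathcal G$, the entries of $X_j$ are independent signs. Their means are $0$ under $\mathbb P_0$ and $\mu_i=\tanh(\lambda\omega y_i')$ under $\mathbb P_1$. With probability $1-o(1)$,

$$
\|\mu-\lambda Le\|=o(L),\qquad\|\mu\|_\infty=o(1).\tag{14}
$$

*Step 2: deleting the feature.* Run the trainer with $j$ excluded from every search. This run depends only on $\mathcal G$, and it agrees with the real run until $j$ is first returned.

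For search $t$, let $I_t$ be the node and let $q_t=\tilde q/\|\tilde q\|$. Up to a common factor, the gain of a column $x$ is the square of the score

$$
\frac{|\langle q_t,x\rangle|}{L\sqrt{1-(\mathrm{mean}_{I_t}x)^2}}.
$$

Let $m_t$ be the winning score, and define the convex function

$$
F(x)=\max_{t,\pm}\big(\pm\langle q_t,x\rangle-m_t\big).
$$

Flatness implies $|I_t|\ge N^{4/5}$. By Hoeffding's inequality, in either experiment, all scores of $X_j$ equal $|\langle q_t,X_j\rangle|/L+o(1)$ except with conditional probability $J^{-2}$. Outside that event, for fixed $\varepsilon>0$, feature $j$ is returned if $F(X_j/L)\ge\varepsilon$, and only if $F(X_j/L)\ge-\varepsilon$.

*Step 3: using the bit budget.* Suppose $\alpha<1$, so that $\rho$ was not reset. There are at most $3^J$ possible nodes. Hence all $q_t$ belong to a set of $2^{(R+o(1))N}$ unit vectors that is determined by the features and the codebook, and is independent of $\xi$.

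For a fixed unit vector $q$, the spherical cap bound gives $\mathbb P(|\langle q,\xi\rangle|\ge c\|\xi\|)\le(1-c^2)^{(N-1)/2}$. Also $\big\|e-\xi/\|\xi\|\big\|=o_P(1)$. A union bound shows that, with probability $1-o(1)$,

$$
|\langle q_t,e\rangle|\le\rho\quad\text{for all }t.\tag{15}
$$

From now on, fix a value of $\mathcal G$ satisfying (14), and also (15) if $\alpha<1$.

*Step 4: passing to Gaussians.* We use the Lindeberg principle [20]. Replacing independent bounded coordinates by Gaussians with the same means and variances changes $\mathbb E\Theta$ by at most $C\sum_i\|\partial_i^3\Theta\|_\infty$.

Take $\Theta(x)$ to be a smooth step of width $\varepsilon/4$, applied to a log-sum-exp approximation of $F(x/L)$ with error $\varepsilon/4$. Flatness gives $\|\partial_i^3\Theta\|_\infty\le C(\ln J)^2N^{-6/5}$. The total error is therefore $o(J^{-3/2})$.

Under $\mathbb P_1$, we may then change the Gaussian mean to $\lambda Le$ and the variances to 1. By (14), this changes $F$ by $o_P(1)$. Thus, with $Z\sim\mathcal N(0,I_N/L^2)$,

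$$
\begin{aligned}
\mathbb P_1(j\text{ is returned}\mid\mathcal G)&\le\mathbb P\big(F(\lambda e+Z)\ge-3\varepsilon\big)+o(1),\\
\mathbb P_0(j\text{ is returned}\mid\mathcal G)&\ge\mathbb P\big(F(Z)\ge3\varepsilon\big)-J^{-3/2}.
\end{aligned}\tag{16}
$$

*Step 5: mapping one event into the other.* Let $q(z)\in\{\pm q_t\}$ attain the maximum in $F(\lambda e+z)$, with a fixed rule for ties. Define

$$
\Psi(z)=z+\alpha\rho\,e+(1-\alpha+6\varepsilon)\,q(z).
$$

Since $q(z)$ is a subgradient of a convex function, $\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge\|z-z'\|^2$. So $\Psi$ is injective. It is a translation on each of finitely many pieces, so it preserves volume.

Evaluating the maximizing affine function at $\Psi(z)$ gives

$$
F(\Psi(z))\ge F(\lambda e+z)-\frac{1-\alpha}{\rho}\langle q(z),e\rangle+1-\alpha+6\varepsilon\ge F(\lambda e+z)+6\varepsilon.
$$

The last inequality follows from (15), and is trivial when $\alpha=1$. Hence $\Psi$ maps the first Gaussian event in (16) into the second.

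Let $q_t^\perp$ be the component of $q_t$ orthogonal to $e$. There are at most $J^{h+o(1)}$ searches. So with probability $1-o(1)$, we have $|\langle Z,e\rangle|\le\varepsilon$ and $|\langle Z,q_t^\perp\rangle|\le\sqrt{h'}\,\|q_t^\perp\|$ for all $t$. For such a point $z$, write $c=\langle q(z),e\rangle$ and recall that $\sqrt{h'}=\alpha\gamma$. Then

$$
\|\Psi(z)\|^2-\|z\|^2\le\alpha^2\rho^2+(1-\alpha)^2+2\alpha(1-\alpha)\big(\gamma\sqrt{1-c^2}+\rho c\big)+O(\varepsilon).
$$

By Cauchy–Schwarz, $\gamma\sqrt{1-c^2}+\rho c\le1$. So the right side is at most $1-\alpha^2\gamma^2+O(\varepsilon)=1-h'+O(\varepsilon)$. The density of $Z$ is proportional to $J^{-\|z\|^2}$, and therefore

$$
\mathbb P\big(F(Z)\ge3\varepsilon\big)\ge J^{h'-1-O(\varepsilon)}\Big(\mathbb P\big(F(\lambda e+Z)\ge-3\varepsilon\big)-o(1)\Big).
$$

Combine this with (16), average over $\mathcal G$, and use (13). We obtain

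$$
\mathbb P_1(j\text{ is returned})\le J^{h-h'+O(\varepsilon)}+o(1),
$$

which tends to zero when $\varepsilon$ is small.

**Part 2.** In each iteration, draw $\lceil2^{RN}\rceil$ independent uniform unit vectors. Search the root with the one closest to $r/\|r\|$, and update as in Section 3 with $\nu=1$. The union of these codebooks has rate $R$.

By rotation invariance, the chosen codeword is proportional to $r+\zeta$, where $\zeta=\|r\|\tan\vartheta\cdot U$. Here $U$ is a uniform unit vector orthogonal to $r$. The angle $\vartheta$ is independent of $U$ and of the past. It satisfies $\sin\vartheta=2^{-R}+o(1)$ except with superpolynomially small probability [15, 16]. We condition on the angles, assuming that all of them satisfy this estimate.

By (1) and (P1), $\|r\|^2\ge(1-o(1))N$ and $\|r\|_\infty\le C\sqrt{J/N}\,\|r\|$. The entries of $\sqrt NU$ are subgaussian. Since $\sqrt J\le N^{1/16}$, all searches are flat with probability $1-o(1)$. The trainer halts otherwise.

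Lemma B.1 remains valid, because each $\langle\phi_j,\zeta\rangle$ is subgaussian with scale $C\|r\|/\sqrt N\le C+o(m)$.

After the restart, $\|r\|^2=(1+o(1))N$. The projections of the $\phi_j$ on $r^\perp$ have Gram matrix

$$
G-L^2zz^\top/\|r\|^2=I+O(\sqrt{J/N})
$$

in operator norm. By [21], any $J$ orthonormal coordinates of $\sqrt{N-1}\,U$ in $r^\perp$ are within $O(J/N)$ of a standard Gaussian vector in total variation. So Lemma B.3 holds with $\tau_N$ replaced, in each iteration, by a number $\tau+o(1)$, where $\tau^2=1/(4^R-1)$.

The upper bound in B.3 uses no other property of the quantizer. It gives a risk constant of at most

$$
1-b+(\tau-\Lambda\sqrt b)_+^2=c(R,b).
$$

By Lemma B.1 and (9), $O(s\ln N)$ searches suffice. Part 1 gives equality. ∎

### B.6 Proof of Theorem 5.4

Fix $0<\lambda<\lambda_0/\varrho$ and take $\beta=\lambda\omega\mathbf 1_S$. Let $\psi_d$ round to the nearest point of $d\mathbb Z$, and put $\varsigma^2=\mathbb E\psi_\delta(\xi)^2$. The vector $\tilde u=\Phi^\top\psi_{\delta_*}(\xi)/(L\varsigma)$ satisfies (P3), for the same reason as $u$. We claim that with probability $1-o(1)$, uniformly in $j$ and $t$,

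$$
\frac{\langle\phi_j,\psi_{\delta_t}(r)\rangle}{L\varsigma}=\tilde u_j+\varrho(\theta_j-w_j)+o(1).\tag{17}
$$

By Lemma B.2, $r_i=\xi_i+e(x_i)$ for an affine function $e$ with coefficients $e_j=L(\theta_j-w_j)/\sigma_j$. Both $\sup_x|e(x)|$ and $|\delta_t-\delta_*|$ are at most $\epsilon_N=CLJ/\sqrt N$.

Consider all affine $e$ of this size, and all $d,d'\in[\delta/2,2\delta]$ with $|d-d'|\le\epsilon_N$. On $|\xi|\le CL$, the function

$$
x_j\big[\psi_d(\xi+e(x))-\psi_{d'}(\xi)\big]
$$

is a sum of two parts. The first accounts for changes of the rounded integer. It is a combination, with bounded coefficients, of $O(L)$ indicators of sets of probability $O(L\epsilon_N)$, drawn from a class of VC dimension $O(J)$. The second accounts for the change of scale. It is a combination of $O(L)$ indicators from such a class, with coefficients $O(\epsilon_N)$.

By the relative VC inequality, all sample sums of these functions deviate from their means by at most $JN^{1/4}L^{O(1)}=o(\sqrt N)$. Gaussian smoothing shows that the mean per sample is $e_j\mathbb E[\xi\psi_d(\xi)]+O(\epsilon_N^2)$. Centering column $j$ changes the sum by at most $J^{3/2}L^{O(1)}=o(\sqrt N)$. Dividing by $\sigma_jL\varsigma$ proves (17).

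Now choose $c>0$ with $\varrho\lambda+2c<\lambda_0$. By (4), (P3) and (17), all but $o(s)$ signals have scores of absolute value at most $\varrho\lambda+c$ at all times. Until one of these signals is selected, $\mathcal R(f_t)\ge\lambda^2-o(1)$.

The number of nulls with $|\tilde u_k|\ge\varrho\lambda+2c$ is much larger than $s$. If one of those signals is selected, then (17) forces $|w_k|\ge c/2$ for all these nulls. By (4), they keep $|w_k|\ge c/3$ from then on, so $\mathcal R(f_t)\to\infty$ uniformly over all later iterations.

Hence $\inf_t\mathcal R(f_t)\ge\lambda^2-o_P(1)$. Letting $\lambda\uparrow\lambda_0/\varrho$ completes the proof. ∎
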